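# Two Phase Transitions in the Information Kept by the Sample Kronecker Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of a sparse Kronecker covariance are often computed from the row and column Gram matrices of the data alone. This paper determines how much of a single normal $p\times q$ observation survives that reduction. Let $\alpha$ and $\beta$ be the variances of the eigenvalues of the two covariance factors. Under weak dependence, we find the exact limiting error of the best reconstruction. It is nontrivial precisely when $(p+q)\alpha\beta$ exceeds one in the limit. For rectangular matrices, the whole observation becomes recoverable up to sign at a second sharp threshold, $(\sqrt p-\sqrt q)^2\alpha\beta=2\log q$, which a semidefinite program attains. Both results persist when the factors are unknown and sparse. Without weak dependence, we locate the second threshold up to constants.

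*Keywords:* Exact recovery, Kronecker structure, Matrix data, Partial trace, Phase transition, Synchronization.

## 1. Introduction

A standard model for a centred random matrix $X\in\mathbb R^{p\times q}$ is $\mathrm{var}(\mathrm{vec}\,X)=\Psi\otimes\Sigma$, where $\Sigma$ describes the rows and $\Psi$ the columns. Leng and Pan (2018) showed that sparse factors can be estimated at a fixed sample size, even from one matrix. In that case their sample Kronecker covariance, and the vectorized sample covariance with which they compare it, are

$$\Gamma_1=\frac{X^{\mathsf T}X\otimes XX^{\mathsf T}}{\|X\|_F^2},\qquad \widetilde\Gamma_1=\mathrm{vec}(X)\,\mathrm{vec}(X)^{\mathsf T}.$$

The second matrix is equivalent to $\pm X$, and the first is a function of the second. We ask how much of $\widetilde\Gamma_1$ can be recovered from $\Gamma_1$, as a function of the strength of the dependence. The answer measures what the Kronecker reduction discards, and also what publishing both Gram matrices discloses.

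Take $p\ge q$, $\mathrm{tr}\,\Sigma=p$ and $\mathrm{tr}\,\Psi=q$, and put $\alpha=\|\Sigma-I\|_F^2/p$ and $\beta=\|\Psi-I\|_F^2/q$. For weakly dependent rectangular matrices we find three phases.

| Strength of dependence | What $\Gamma_1$ reveals about $\pm X$ |
|---|---|
| $(p+q)\alpha\beta<1$ | Every reconstruction is asymptotically orthogonal to $X$ |
| $(p+q)\alpha\beta>1$ and bounded | An explicit positive fraction |
| $(\sqrt p-\sqrt q)^2\alpha\beta>2\log q$ | Every entry, in polynomial time; the constant 2 is optimal |

The same Gram matrices underlie the methods of Efron (2009) and Zhou (2014). McCormack and Hoff (2023) showed that the resulting partial trace estimator is inefficient as the sample size grows. In network analysis, Everett and Borgatti (2013) argued that the two matrices together retain the structure of the data. Kirkland (2018) and Kim and Kirkland (2022) studied distinct binary matrices that share both, and described the ambiguity through sign changes of singular values. These works give no recovery thresholds.

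Recovering those signs is a synchronization problem. With independent Gaussian noise, its exact recovery threshold is known (Bandeira, 2018), and so is its limiting error (Deshpande et al., 2017; Lelarge and Miolane, 2019). Inhomogeneous and non-Gaussian independent noise is treated by Alberici et al. (2021) and Guionnet et al. (2022). The form of our limiting formula comes from that literature, but its theorems do not apply here. Our couplings are products of overlaps between singular vectors of $X$, so they are all dependent, and the vectors are not Haar distributed. Two comparisons with the Gaussian model resolve this: a non-asymptotic exponential inequality with the sharp constant (Lemma 2), and a universality result for free energies (Lemma 3).

We use the following notation. The spectral and Euclidean norms are $\|\cdot\|$, the Hadamard product is $\circ$, and $[A,B]=AB-BA$. For symmetric $A$, $\mathrm{osc}(A)$ and $\mathrm{disp}(A)$ are the range and the variance of its eigenvalues. Thus $\alpha=\mathrm{disp}(\Sigma)$ and $\beta=\mathrm{disp}(\Psi)$. Limits are taken as $q\to\infty$, and $c,C$ denote positive constants independent of the dimensions.

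Section 2 describes the reconstruction methods, and Section 3 states the results. Section 4 gives an example, and Section 5 concludes. The proofs are in the appendices.

## 2. Reconstruction from the Kronecker estimator

**Condition (A).** $X=\Sigma^{1/2}S\Psi^{1/2}$, where $S$ has independent standard normal entries, $\mathrm{tr}\,\Sigma=p$ and $\mathrm{tr}\,\Psi=q$.

The partial traces of $\Gamma_1$ are $XX^{\mathsf T}$ and $X^{\mathsf T}X$. Hence $\Gamma_1$ gives the singular values $d_1>\dots>d_q$ of $X$, and each left and right singular vector $u_i,v_i$ up to its own sign. Fix these signs arbitrarily. The matrices compatible with $\Gamma_1$ are

$$X(\sigma)=\sum_{i=1}^q\sigma_id_iu_iv_i^{\mathsf T},\qquad \sigma\in\{\pm1\}^q.$$

Define $J_{ii}=0$ and

$$J_{ij}=-d_id_j\,(u_i^{\mathsf T}\Sigma^{-1}u_j)(v_i^{\mathsf T}\Psi^{-1}v_j),\qquad i\ne j.\tag{1}$$

Changing these signs preserves Lebesgue measure. Expanding the normal density therefore gives

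$$P\{X=X(\sigma)\mid\Gamma_1\}\propto\exp(\sigma^{\mathsf T}J\sigma/2).\tag{2}$$

If either factor is the identity, then $J=0$ and all the signs are lost.

The best reconstruction of $\widetilde\Gamma_1$ in mean square is its conditional expectation $\widehat G(J)$. This is the average of $\mathrm{vec}X(\sigma)\,\mathrm{vec}X(\sigma)^{\mathsf T}$ under (2). For exact recovery we use the standard convex relaxation

$$\widehat Q=\arg\max_Q\ \mathrm{tr}(JQ),\quad\text{s.t. } Q\succeq0,\ Q_{ii}=1,\ i=1,\dots,q.\tag{3}$$

When $\widehat Q=\sigma\sigma^{\mathsf T}$, we output $X(\sigma)$.

For unknown factors we use soft thresholding, as in Leng and Pan (2018), here on the covariance scale. Obtain $\widehat\Sigma$ and $\widehat\Psi$ by soft thresholding the off-diagonal entries of $XX^{\mathsf T}/q$ and $X^{\mathsf T}X/p$ at $\tau=C_0\sqrt{\log q/q}$, where $C_0$ is a large constant. An estimate that is not positive definite is replaced by $I$. Substitution in (1) gives a matrix $\widehat J$ computable from $\Gamma_1$ alone.

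## 3. Theory

We use the following conditions, in which $\kappa$ and $\delta_0$ are positive constants.

**Condition (B).** The eigenvalues of $\Sigma$ and $\Psi$ lie in $[1/\kappa,\kappa]$, and $q\le p\le\kappa q$.

**Condition (C).** $q/p\to y$ and $\alpha,\beta\to0$, with $\mathrm{osc}(\Sigma)^2\le\kappa\alpha$ and $\mathrm{osc}(\Psi)^2\le\kappa\beta$.

**Condition (D).** Each row of $\Sigma$ and $\Psi$ has at most $k=q^{o(1)}$ nonzero entries, and $\min(\alpha,\beta)\ge q^{\delta_0-1}$.

Condition (C) says that the dependence is weak and is not driven by a few outlying eigenvalues. Condition (D) is needed only when the factors are estimated.

Let $\nu$ be the Marchenko–Pastur law with mean one and variance $y$. For a standard normal $\zeta$, let $G(s)=E\tanh(s+\sqrt s\,\zeta)$.

**Theorem 1.** *Assume (A)–(C) and $p\alpha\beta\to\rho\in(0,\infty)$. Let $m$ be the largest solution in $[0,1]$ of*

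$$m=\int t\,G(\rho mt)\,\nu(dt).\tag{4}$$

*Then*

$$\frac{1}{(pq)^2}\,E\|\widehat G(J)-\widetilde\Gamma_1\|_F^2\to1-m^2.$$

*Moreover, $m>0$ if and only if $\lim(p+q)\alpha\beta>1$.*

The zero matrix has limiting error one, so $m^2$ is the fraction of $\widetilde\Gamma_1$ explained by $\Gamma_1$. If $m=0$, every reconstruction $\widehat X(\Gamma_1)$ of unit Frobenius norm satisfies $E\langle\widehat X,X\rangle^2\le E\|\widehat G(J)\|_F=o(pq)$.

**Theorem 2.** *Assume (A)–(C), $y<1$, and $(\sqrt p-\sqrt q)^2\alpha\beta/\log q\to\ell\in[0,\infty]$.*

*(i) If $\ell>2$, then with probability tending to one, (3) has a unique solution and outputs $\pm X$.*

*(ii) If $\ell<2$, then $P(\widehat X=\pm X)\to0$ for every function $\widehat X$ of $(\Gamma_1,\Sigma,\Psi)$.*

The two thresholds depend on different features of the spectrum. The first involves the second moment of $\nu$. The second involves its lower edge, because the signs of the smallest singular values are the last to be determined.

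**Corollary 1.** *Assume (A)–(D), $y<1$ and $q\alpha\beta=O(\log q)$. Then Theorem 1 and Theorem 2(i) remain valid with $\widehat J$ in place of $J$.*

In the setting of Corollary 1 with $\ell>2$, attaching a random sign to the output reproduces the law of $X$ up to $o(1)$ in total variation, without using the factors. Thus $\Gamma_1$ is asymptotically sufficient on parameter sets where these hypotheses hold uniformly.

### 3.1. Strong dependence and nearly square matrices

The order of the exact recovery threshold does not depend on Condition (C).

**Theorem 3.** *Assume (A) and (B). There are constants $c,C$, depending only on $\kappa$, such that the following hold.*

*(i) If $(\sqrt p-\sqrt q)^2\alpha\beta\ge C\log q$, the modes of (2) are $\pm X$ with probability tending to one.*

*(ii) If $(\sqrt p-\sqrt q)^2\mathrm{osc}(\Sigma)^2\mathrm{osc}(\Psi)^2\le c\log q$, then $P(\widehat X=\pm X)\to0$ for every function $\widehat X$ of $(\Gamma_1,\Sigma,\Psi)$.*

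When $\alpha$ and $\beta$ are bounded away from zero, the boundary is therefore $p-q\asymp\sqrt{q\log q}$. Exact recovery of a square matrix is impossible under (B).

## 4. An example

Let both factors be tridiagonal correlation matrices with neighbouring correlation $r\to0$, and let $y<1$. Then $\alpha\sim\beta\sim2r^2$, and the transitions occur at

$$r\sim\{4(p+q)\}^{-1/4}\qquad\text{and}\qquad r\sim\Big\{\frac{\log q}{2(\sqrt p-\sqrt q)^2}\Big\}^{1/4}.$$

Condition (D) holds at both. Thresholding finds the supports of the factors as soon as $r\gg\sqrt{\log q/q}$. Hence for $\sqrt{\log q/q}\ll r\ll q^{-1/4}$ the model can already be learned from $\Gamma_1$, while the dependence is far below the first transition.

## 5. Conclusion

The information that the sample Kronecker covariance keeps about its data is governed by the product $\alpha\beta$, with sharp transitions to partial and to exact recovery. The proofs use normality and concern one observation. Non-normal entries, Gram matrices pooled over several observations, and a polynomial-time method attaining the error in Theorem 1 are not treated.

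## Appendix A

The proofs have three parts.

1. This appendix establishes an exponential inequality for $J$ and proves Theorem 3.
2. Appendix B sharpens the comparison with Gaussian couplings under (C), and proves Theorems 1 and 2.
3. Appendix C bounds $\widehat J-J$.

A standard normal matrix has independent Haar singular frames. We may thus write $X=UDV^{\mathsf T}$, where $D$ is $p\times q$ with diagonal $d$ and, given $d$, the pair $(U,V)\in O(p)\times O(q)$ has density proportional to $e^{-H}$. Here

$$H=\tfrac12\mathrm{tr}(aW),\qquad a=U^{\mathsf T}\Sigma^{-1}U,\qquad b=V^{\mathsf T}\Psi^{-1}V,\qquad W=DbD^{\mathsf T}.$$

We call $H$ the potential. Our procedures do not depend on the sign convention, so we take $u_i,v_i$ to be the columns of $U,V$. The true sign vector is then $\mathbf 1$, and $J_{ij}=-a_{ij}W_{ij}$.

We condition on $d$ throughout, and write $P$ for the conditional law. With probability at least $1-2e^{-t^2/2}$, the singular values of $S$ lie in $[\sqrt p-\sqrt q-t,\sqrt p+\sqrt q+t]$ (Davidson and Szarek, 2001). We may therefore assume $d_1^2\le Cq$, and also $\|d\|^2\sim pq$ by the law of large numbers. Under (C), the singular values of $X$ are $1+o(1)$ times those of $S$. We may then also assume that the empirical law of $t_i=d_i^2/p$ tends to $\nu$, and that $d_q\sim\sqrt p-\sqrt q$ if $y<1$.

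Given $V$, the matrix $U$ has the Bingham law with parameter $W$. Its normalizing constant $Z(W)=\int e^{-\mathrm{tr}(aW)/2}dU$ depends only on the eigenvalues $w_j$ of $W$. Along $Ue^{t\Omega}$, with $\Omega$ skew-symmetric,

$$|H''|=\tfrac12|\mathrm{tr}([a,\Omega][\Omega,W])|\le\tfrac12\mathrm{osc}(\Sigma^{-1})\,\mathrm{osc}(W)\|\Omega\|_F^2.\tag{5}$$

In an eigenbasis of $W$, let $\partial_{jl}$ differentiate along the rotation $\dot u_j=u_l$, $\dot u_l=-u_j$. Let $f=U^{\mathsf T}FU$ for a fixed symmetric $F$. Sign symmetry shows that $Ef$ is diagonal in this basis, and integration by parts gives

$$E\,\partial_{jl}\phi=(w_j-w_l)E(a_{jl}\phi),\qquad E(f_{ll}-f_{jj})=(w_j-w_l)E(f_{jl}a_{jl}).\tag{6}$$

The analogous statements hold for $V$ given $U$.

**Lemma 1.** *Let $U\in O(N)$, $N\ge3$, have a smooth potential $H$. Suppose $H''\le K$ along every rotation of a plane at unit angular speed, where $K\ge0$. Then, for symmetric $A$ and $i\neq j$,*

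$$E(u_i^{\mathsf T}Au_j)^2\ge\frac{N^2\,\mathrm{disp}(A)}{(N+2+K)^3}.$$

*Proof.* Fix orthonormal vectors $z,z'$, and put $u=u_i$ and $f=z^{\mathsf T}u$. Let $\xi$ be the vector field $\dot U=\Omega U$ with $\Omega=zu^{\mathsf T}-uz^{\mathsf T}$. Direct calculation gives

$$\xi f=1-f^2,\qquad\xi\Omega=-f\Omega,\qquad\xi(z'^{\mathsf T}u)=-f\,z'^{\mathsf T}u,\qquad\mathrm{div}\,\xi=-(N-1)f.$$

In particular, $g=\xi H$ satisfies $\xi g\le K-fg$.

Let $E'$ be either $E$, with $N'=N$, or the expectation reweighted by $(z'^{\mathsf T}u)^2$, with $N'=N+2$. In both cases, integration by parts gives $E'\xi\phi=E'[\phi\{(N'-1)f+g\}]$. Write $x=E'f^2$ and $\eta=E'fg$. Taking $\phi=f$ and $\phi=g$ yields

$$\eta=1-N'x,\qquad N'\eta+E'g^2\le K.$$

Since $E'g^2\ge\eta^2/x$, we obtain $\eta/x\le K$, that is, $x\ge1/(N'+K)$. Hence

$$E(z^{\mathsf T}u)^2\ge\frac1{N+K},\qquad E(z^{\mathsf T}u)^2(z'^{\mathsf T}u)^2\ge\frac1{(N+2+K)^2}.$$

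If $(\omega_r,z_r)$ are the eigenpairs of $A$, the projection of $Au$ on $u^\perp$ has squared norm $\frac12\sum_{r,s}(\omega_r-\omega_s)^2(z_r^{\mathsf T}u)^2(z_s^{\mathsf T}u)^2$. Its mean is at least $N^2\mathrm{disp}(A)/(N+2+K)^2$. Given $u$, apply the first bound on $O(N-1)$ to $u_j$ and this projection. ∎

**Lemma 2.** *Under (A) and (B), there is $\gamma\ge c\alpha\beta/(pq)$ such that every $q\times q$ correlation matrix $Q$ satisfies*

$$E\exp\Big\{-\sum_{i<j}J_{ij}(1-Q_{ij})\Big\}\le\exp\Big\{-\frac\gamma2\sum_{i<j}d_i^2d_j^2(1-Q_{ij}^2)\Big\}.\tag{7}$$

*Under (C), one can take $\gamma\sim\alpha\beta/(pq)$.*

Equality would hold in (7) if the $J_{ij}$ were independent normal variables with mean and variance $\gamma d_i^2d_j^2$.

*Proof.* Put $K_1=\kappa d_1^2\mathrm{osc}(\Sigma^{-1})$ and $s=p^2\mathrm{disp}(\Sigma^{-1})/(p+2+K_1)^3$. On the cube $w\in[0,\kappa d_1^2]^p$, equations (5), (6) and Lemma 1 give

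$$\frac{\partial\log Z}{\partial w_j}-\frac{\partial\log Z}{\partial w_l}=\tfrac12(w_j-w_l)Ea_{jl}^2,\qquad Ea_{jl}^2\ge s.$$

By the Schur–Ostrowski criterion, $\log Z(w)-s\|w\|^2/4$ is Schur-convex on the cube. Extend $Q$ to order $p$ by an identity block. The spectrum of $W\circ Q$ is majorized by that of $W$ (Bapat and Sunder, 1985). Given $V$, the left side of (7) is therefore

$$\frac{Z(W\circ Q)}{Z(W)}\le e^{-\Phi(V)},\qquad\Phi=\frac s2\sum_{i<j}B_{ij}b_{ij}^2,\qquad B_{ij}=d_i^2d_j^2(1-Q_{ij}^2).$$

Let $\omega=\mathrm{osc}(\Psi^{-1})$. Since $B_{ii}=0$, we may shift $b$ in $\Phi$ so that $\|b\|\le\omega$. Along a unit plane rotation, $\|b'\|_F^2\le2\omega^2$ and $b''$ has nuclear norm at most $8\omega$. Hadamard multiplication by $Q$ contracts the spectral norm, so $\|B\circ b\|\le2d_1^4\omega$. Consequently

$$\Phi''=\frac s2\Big\{\sum_{i,j}B_{ij}(b'_{ij})^2+\mathrm{tr}((B\circ b)b'')\Big\}\le9sd_1^4\omega^2.$$

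Given $U$, Lemma 1 applies to each potential $H+t\Phi$, $0\le t\le1$, with $K_2=\kappa d_1^2\omega+9sd_1^4\omega^2$. With $s'=q^2\mathrm{disp}(\Psi^{-1})/(q+2+K_2)^3$, it gives

$$-\frac d{dt}\log E(e^{-t\Phi}\mid U)\ge\frac{ss'}2\sum_{i<j}B_{ij}.$$

Integration proves (7) with $\gamma=ss'$. We have $K_1,K_2\le Cq$, $\mathrm{disp}(\Sigma^{-1})\asymp\alpha$ and $\mathrm{disp}(\Psi^{-1})\asymp\beta$. Under (C), $K_1,K_2=o(q)$ and these two dispersions are asymptotic to $\alpha$ and $\beta$. ∎

We also need concentration. In the Frobenius metric, $SO(N)$ has Ricci curvature $(N-2)/4$. Consider a law on $SO(p)\times SO(q)$, or on one factor, whose potential has Hessian at least $-q/10$. For large $q$, the Bakry–Émery criterion (Anderson et al., 2010, Section 4.4) gives

$$\mathrm{var}(F)\le\frac Cq\,E\|\nabla F\|^2,\qquad Ee^{F-EF}\le\exp\{C\,\mathrm{Lip}(F)^2/q\}.\tag{8}$$

If the potential and $F$ are functions of $(a,b)$, then (8) also holds on the full orthogonal groups. Indeed, left multiplication by a reflection commuting with $\Sigma$, or with $\Psi$, exchanges components and fixes $(a,b)$.

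Put $h_i=\sum_jJ_{ij}$. Changing the sign of $u_i$ replaces $H$ by $H+2h_i$. For a given $i$, let $W_t$ be $W$ with the off-diagonal entries of row and column $i$ multiplied by $t$. Let $P_t$ have potential $\mathrm{tr}(aW_t)/2=H+(1-t)h_i$. Then $P_1=P$, and $P_0$ is invariant under that sign change.

**Proof of Theorem 3.** (i) Changing the signs in a set $I$ lowers the weight (2) unless $\sum_{i\in I,j\notin I}J_{ij}\le0$. By taking complements, it suffices to consider nonempty $I$ with $\sum_{i\in I}d_i^2\le\|d\|^2/2$. Apply (7) with $Q_{ij}=0$ across the cut and $Q_{ij}=1$ otherwise. The failure probability is at most

$$\sum_{I\neq\emptyset}\exp\Big(-\frac{\gamma\|d\|^2}4\sum_{i\in I}d_i^2\Big)\le\big(1+e^{-c\alpha\beta d_q^2}\big)^q-1.$$

The hypothesis forces $\sqrt p-\sqrt q\to\infty$, so $d_q\ge(\sqrt p-\sqrt q)/(2\kappa)$ with probability tending to one. The bound then tends to zero for large $C$.

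(ii) We first show that

$$Ee^{-4h_i}\le\exp\{C\,\mathrm{osc}(\Sigma)^2\mathrm{osc}(\Psi)^2d_i^2\}.\tag{9}$$

Given $V$, the left side is $Z(W_{-3})/Z(W_1)$. The function $\log Z(W_t)$ is even in $t$, with second derivative $\mathrm{var}_t(h_i\mid V)$. If $\mathrm{osc}(\Sigma)$ is below a small constant, (5) and (8) bound this variance by $Cq^{-1}\mathrm{osc}(\Sigma)^2\sum_{j\ne i}W_{ij}^2$ for $|t|\le3$. This proves (9) in that case, and the case of small $\mathrm{osc}(\Psi)$ is symmetric.

Otherwise it suffices to prove the bound $e^{Cd_i^2}$. Let $T$ be the identity with its $i$th diagonal entry replaced by $-3$. Then $W_{-3}$ is $TWT$ with $8W_{ii}$ subtracted from entry $(i,i)$. The eigenvalues of $TWT$ dominate those of $W$, and $Z$ decreases in each eigenvalue. Thus $Z(W_{-3})\le e^{4\kappa^2d_i^2}Z(W)$, which completes the proof of (9).

Let $\mathcal A$ be the event that $\widehat X=\pm X$, and let $\mathcal A_i$ be its image under the sign change of $u_i$. These changes preserve $\Gamma_1$, so the $\mathcal A_i$ are disjoint. One of the last $r=\lceil\sqrt q\rceil$ indices therefore has $P(\mathcal A_i)\le1/r$. For that index,

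$$P(\mathcal A)^2=\{E(e^{-2h_i}1_{\mathcal A_i})\}^2\le r^{-1}Ee^{-4h_i}.$$

For $j\le q/2$, the $j$th smallest singular value of a standard normal $q\times q$ matrix is at most $Cj/\sqrt q$ with probability at least $1-Ce^{-cj^2}$ (Szarek, 1991). For larger $j$ the norm bound suffices. Take $j=r+p-q$ and use interlacing. With probability tending to one, the last $r$ singular values satisfy $d_i^2\le C\{1+(\sqrt p-\sqrt q)^2\}$. By (9), $P(\mathcal A)\to0$ if $c$ is small. ∎

## Appendix B

Assume (A)–(C), and put $\lambda=q\alpha\beta$. Let $a^\circ,b^\circ$ be the traceless parts of $a,b$. Their spectral norms are $O(\sqrt\alpha)$ and $O(\sqrt\beta)$, as are the Frobenius norms of their derivatives in any unit direction.

By (5) and the corresponding bound for the mixed derivative, the Hessian of $H$ is $o(q)$. The same holds for averages of $H$ over sign changes, so (8) applies to these averages, and in particular to $P_t$ for $0\le t\le1$. The Cauchy–Schwarz inequality gives

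$$\mathrm{Lip}(x^{\mathsf T}Jz)\le C\sqrt{q\lambda}\,\|x\|_\infty\|z\|.\tag{10}$$

For Theorem 1, define

$$\mathcal H(\sigma)=\tfrac12\sigma^{\mathsf T}J\sigma,\qquad R(\sigma,\sigma')=\frac1q\sum_it_i\sigma_i\sigma_i',\qquad\mathcal C(\sigma,\sigma')=\frac{\rho q}2R(\sigma,\sigma')^2.$$

Let $\mathcal G$ be an independent Gaussian process with covariance $\mathcal C$ and mean $\mathcal C(\cdot,\mathbf 1)$. Angle brackets denote averages over independent draws $\sigma,\sigma'$ from the Gibbs measure in use.

**Lemma 3.** *Under the assumptions of Theorem 1, uniformly over nonempty $\mathcal S\subset\{\pm1\}^q$,*

$$E\log\sum_{\sigma\in\mathcal S}e^{\mathcal H(\sigma)}=E\log\sum_{\sigma\in\mathcal S}e^{\mathcal G(\sigma)}+o(q).$$

The proof combines Stein's method for Laplace eigenfunctions (Meckes, 2009) with Gaussian interpolation, in the spirit of Nourdin et al. (2014).

*Proof.* Let $M_\sigma$ have entries $\sigma_i\sigma_jW_{ij}$ for distinct $i,j\le q$, and zeros elsewhere. Then $\mathcal H(\sigma)=-\mathrm{tr}(a^\circ M_\sigma)/2$, and $W=M_{\mathbf 1}+\Lambda$ with $\Lambda$ diagonal. Put

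$$\mathcal K(M,M')=\frac1{4p}\mathrm{tr}\big([a^\circ,M][a^\circ,M']^{\mathsf T}\big).$$

We have $\sum_{j<l}\partial_{jl}^2a^\circ=-2p\,a^\circ$ and $\sum_{j<l}\partial_{jl}\mathrm{tr}(aM)\,\partial_{jl}\mathrm{tr}(aM')=8p\,\mathcal K(M,M')$. For a smooth function $\phi$ of the vector $\mathcal H$, integration by parts in $U$ therefore gives

$$E\{\mathcal H(\sigma)\phi\}=E\Big\{\mathcal K(M_\sigma,W)\phi+\sum_{\sigma'}\mathcal K(M_\sigma,M_{\sigma'})\frac{\partial\phi}{\partial\mathcal H(\sigma')}\Big\}.\tag{11}$$

We claim that

$$E\max_{\sigma,\sigma'}|\mathcal K(M_\sigma,M_{\sigma'})-\mathcal C(\sigma,\sigma')|+E\max_\sigma|\mathcal K(M_\sigma,\Lambda)|=o(q).\tag{12}$$

Both maxima are bounded by a power of $q$, so exponential tail bounds suffice.

For the first term, start with Haar measure. There the same integration by parts shows that $\mathcal K(M_\sigma,M_{\sigma'})$ has mean $E\mathcal H(\sigma)\mathcal H(\sigma')$. The $J_{ij}$, $i<j$, are then uncorrelated, with $Ea_{ij}^2\sim\alpha/p$ and $Eb_{ij}^2\sim\beta/q$. Hence this mean is $\mathcal C(\sigma,\sigma')+o(q)$. The Lipschitz constant is $O(\sqrt q)$, so a deviation of $\delta q$ has Haar probability at most $2e^{-c\delta^2q^2}$. The oscillation of $H$ is $O(q^2(\sqrt\alpha+\sqrt\beta))=o(q^2)$. The tail bound thus survives both the change of measure to $P$ and a union over $4^q$ pairs.

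For the second term, let $P_*$ have potential $H+\mathcal H(\mathbf 1)$, the average of $H$ over all sign changes. Under $P_*$, sign symmetry of $V$ shows that $\mathcal K(M_\sigma,\Lambda)$ and $\mathcal H(\mathbf 1)$ have mean zero. The former has Lipschitz constant $O(\alpha\sqrt\beta\,q^{3/2})=O(\sqrt{q/\beta})$. Its modulus exceeds $\delta q$ with $P_*$-probability at most $2e^{-c\delta^2\beta q^2}$. By (8), (10) and Jensen's inequality,

$$E_*(dP/dP_*)^2\le E_*e^{2\mathcal H(\mathbf 1)}\le e^{Cq}.$$

Since $\beta q=\lambda/\alpha\to\infty$, a union bound and Cauchy–Schwarz complete the proof of (12).

Now interpolate along $E\mathcal G+\sqrt u(\mathcal H-E\mathcal G)+\sqrt{1-u}(\mathcal G-E\mathcal G)$. By (11) and Gaussian integration by parts, the expected log partition function has derivative

$$\frac{E\langle\mathcal K(M_\sigma,W)-\mathcal C(\sigma,\mathbf 1)\rangle}{2\sqrt u}+\frac12E\langle\mathcal D(\sigma,\sigma)-\mathcal D(\sigma,\sigma')\rangle,$$

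where $\mathcal D(\sigma,\sigma')=\mathcal K(M_\sigma,M_{\sigma'})-\mathcal C(\sigma,\sigma')$. By (12), its integral over $(0,1)$ is $o(q)$. ∎

**Proof of Theorem 1.** Put $\psi(s)=E\log\{2\cosh(s+\sqrt s\,\zeta)\}$ and

$$\mathcal P(x)=\int\psi(\rho xt)\,\nu(dt)+\frac\rho4(1-2x-x^2).$$

Since $\psi'=(1+G)/2$, we have $\mathcal P'(x)=\frac\rho2\{\int tG(\rho xt)\nu(dt)-x\}$. The function $G$ is increasing and strictly concave, with $G(0)=0$, $G'(0)=1$ and $G<1$ (Deshpande et al., 2017). Hence $m$ is the unique maximizer of $\mathcal P$ on $[0,1]$. It is positive exactly when $\rho\int t^2\nu(dt)=\rho(1+y)>1$.

We bound the Gaussian free energies by the interpolations of Krzakala et al. (2016) and El Alaoui and Krzakala (2018). Fix $x\in[0,1]$. Let $\mathcal F$ be an independent Gaussian process with covariance $\rho xqR(\sigma,\sigma')$ and mean $\rho xqR(\sigma,\mathbf 1)$. Its spins decouple, so $q^{-1}E\log\sum_\sigma e^{\mathcal F(\sigma)}\to\int\psi(\rho xt)\nu(dt)$. Write $\mathcal G_0,\mathcal F_0$ for the centred processes.

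Along $\sqrt u\,\mathcal G_0+uE\mathcal G+\sqrt{1-u}\,\mathcal F_0+(1-u)E\mathcal F$, the Gibbs measure is the posterior in a Gaussian synchronization model with true signs $\mathbf 1$. Thus $R(\sigma,\sigma')$ and $R(\sigma,\mathbf 1)$ have the same law. The expected log partition function, divided by $q$, consequently has derivative

$$\frac\rho4(1-2x-x^2)+\frac\rho4E\langle(R(\sigma,\sigma')-x)^2\rangle+o(1).$$

Taking $x=m$ and using Lemma 3, we obtain

$$q^{-1}E\log\sum_\sigma e^{\mathcal H(\sigma)}\ge\mathcal P(m)-o(1).\tag{13}$$

Next restrict to $\mathcal S_x=\{\sigma:|R(\sigma,\mathbf 1)-x|\le\delta\}$, when it is nonempty. Along $\sqrt u\,\mathcal G_0+\sqrt{1-u}\,\mathcal F_0$, the corresponding derivative is

$$\frac\rho4(1-x)^2-\frac\rho4E\langle(R(\sigma,\sigma')-x)^2\rangle+o(1).$$

On $\mathcal S_x$, the means of $\mathcal G/q$ and $\mathcal F/q$ are $\rho x^2/2+O(\delta)$ and $\rho x^2+O(\delta)$. Drop the restriction at the endpoint $u=0$ and use Lemma 3 to get

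$$q^{-1}E\log\sum_{\sigma\in\mathcal S_x}e^{\mathcal H(\sigma)}\le\mathcal P(x)+O(\delta)+o(1).\tag{14}$$

By (8) and (10), each log partition function is within $\delta q$ of its mean, except with probability $2e^{-c\delta^2q}$. Fix $\eta>0$ and take $\delta$ small. Cover the nonnegative overlaps at distance more than $\eta$ from $m$ by finitely many sets $\mathcal S_x$. Using (13), (14) and the symmetry $\sigma\mapsto-\sigma$, we find

$$E\big\langle1\{\big||R(\sigma,\mathbf 1)|-m\big|>\eta\}\big\rangle\le e^{-c(\eta)q}\tag{15}$$

for large $q$. Finally, the inner product of $X(\sigma)$ and $X$ is $pqR(\sigma,\mathbf 1)$. As $\widehat G(J)$ is a conditional expectation, its normalized error equals $R(\mathbf 1,\mathbf 1)^2-E\langle R(\sigma,\mathbf 1)^2\rangle\to1-m^2$. The moments of $\|X\|_F^2/(pq)$ are bounded, so we may average over $d$. ∎

For Theorem 2, put $\mu_i=\alpha\beta d_i^2$. Since $y<1$, we have $\mu_i\asymp\lambda$ uniformly in $i$.

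**Lemma 4.** *Uniformly in $i$ and $t\in(0,1]$, $E_th_i\le(1+o(1))\,t\mu_i$.*

*Proof.* Condition on $V$ and work in an eigenbasis of $W_t$. Apply (6) with $f=(a^\circ)^2$ and sum over $l$. This gives $|\mathrm{tr}f-pEf_{jj}|\le Cq\alpha^{3/2}$, so

$$E(a^\circ)^2\preceq(1+o(1))\,\alpha I.\tag{16}$$

For distinct $j,l,r$ we have $\partial_{lr}(a_{jl}a_{jr})=a_{jr}^2-a_{jl}^2$. Summing (6) over $r$ gives

$$(p-2)Ea_{jl}^2\le Ef_{jj}-E(a_{jl}g),\qquad g=\sum_{r\ne j,l}(w_l-w_r)a_{jr}a_{rl}.$$

The variable $a_{jl}$ is centred and $C\sqrt\alpha$-Lipschitz, and $g$ is $Cq\alpha$-Lipschitz. By (8), $|E(a_{jl}g)|\le C\alpha^{3/2}$. Hence $Ea_{jl}^2\le(1+o(1))\alpha/p$.

Suppose that symmetric matrices $F,F'$ share an eigenbasis, with eigenvalues $\phi_j,\phi'_j$. If $z$ is the $i$th original coordinate vector written in that basis, then

$$\sum_{r\ne i}F_{ir}F'_{ir}=\sum_{j<l}z_j^2z_l^2(\phi_j-\phi_l)(\phi'_j-\phi'_l).\tag{17}$$

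Apply (17) to $E_t(a\mid V)$ and $W_t$, use (6), and apply (17) again with $F=F'=W_t$. In the original basis, we obtain

$$tE_t(h_i\mid V)\le(1+o(1))\frac\alpha p\,t^2d_i^2\sum_{j\ne i}d_j^2b_{ij}^2.$$

The analogue of (16) for $V$ gives $\sum_{j\ne i}E_tb_{ij}^2\le(1+o(1))\beta$. Lemma 1 bounds each term below by $(1-o(1))\beta/q$. Since $d_1^2\le Cq$, these bounds imply $\sum_{j\ne i}d_j^2E_tb_{ij}^2\le(1+o(1))p\beta$. ∎

**Lemma 5.** *If $\lambda\ge c\log q$, then $\|J-EJ\|=o_P(\lambda)$.*

*Proof.* Put $N=J-EJ$ and $\theta=(\log q)^{1/4}$. Take a $1/4$-net of the unit sphere with at most $9^q$ points. Split each point as $x=x'+x''$, where $x'$ keeps the coordinates exceeding $\theta/\sqrt q$ in modulus. Then

$$x^{\mathsf T}Nx=x'^{\mathsf T}Nx'+x''^{\mathsf T}N(x+x').$$

By (8) and (10), the last term is $O_P(\theta\sqrt\lambda)=o_P(\lambda)$ uniformly over the net.

For the first term, clip the off-diagonal entries $a_{ij}$ and $b_{ij}$ at $\pm C\sqrt{\alpha\log q/q}$ and $\pm C\sqrt{\beta\log q/q}$. Call the resulting coupling matrix $\bar J$. These entries are centred, because changing the signs of both $u_i$ and $v_i$ preserves $P$. By (8), $P(\bar J\neq J)\le q^{-8}$ for large $C$, and so $\|E\bar J-EJ\|=o(1)$.

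For a unit vector $z$, the function $z^{\mathsf T}\bar Jz$ is $C\sqrt{\lambda\log q}$-Lipschitz. The support of $x'$ has size at most $q/\theta^2$, and $1/4$-nets on all such supports have $e^{o(q)}$ points in total. By (8), the first term is uniformly $o_P(\sqrt{\lambda\log q})=o_P(\lambda)$. ∎

**Proof of Theorem 2.** Inequality (7), applied to the cut $\{i\}$, gives

$$Ee^{-h_i}\le\exp\{-(1-o(1))\mu_i/2\}.\tag{18}$$

(i) For some $\eta>0$, all $\mu_i$ eventually exceed $(2+\eta)\log q$. By (18) and a union bound, $\min_ih_i\ge c\lambda$ with probability tending to one.

Let $L=\mathrm{diag}(h)-J$. Take $Q_{ij}=\cos\{\epsilon(x_i-x_j)\}$ in (7) and let $\epsilon\to0$. This gives

$$E\,x^{\mathsf T}Lx\ge\gamma\sum_{i<j}d_i^2d_j^2(x_i-x_j)^2.$$

On the hyperplane $\sum_id_i^2x_i=0$, the right side is $(1+o(1))\sum_i\mu_ix_i^2$. Lemma 4 then implies $x^{\mathsf T}(EJ)x\le o(\lambda)\|x\|^2$ there. By Lemma 5, with probability tending to one,

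$$x^{\mathsf T}Lx\ge c\lambda\|x\|^2\quad\text{whenever }\sum_id_i^2x_i=0.\tag{19}$$

Since $L\mathbf 1=0$, it follows that $L\succeq0$ with kernel spanned by $\mathbf 1$. Every feasible $Q$ satisfies $\mathbf 1^{\mathsf T}J\mathbf 1-\mathrm{tr}(JQ)=\mathrm{tr}(LQ)\ge0$, with equality only for $Q=\mathbf 1\mathbf 1^{\mathsf T}$.

(ii) The case $\ell=0$ follows from Theorem 3, so let $0<\ell<2$. Under $P_0$, the variable $h_i$ is symmetric, and its variance is at most $C\lambda$ by (8) and (10). Hence $P_0(-C\sqrt\lambda\le h_i\le0)\ge1/4$ for a large constant $C$. Lemma 4 gives $\log E_0e^{h_i}=\int_0^1E_th_i\,dt\le(1+o(1))\mu_i/2$. Therefore

$$P(h_i\le0)=\frac{E_0(e^{h_i};\,h_i\le0)}{E_0e^{h_i}}\ge q^{-o(1)}e^{-\mu_i/2}.$$

Let $\Theta=\sum_ie^{-\mu_i/2}$. The law $\nu$ charges every neighbourhood of its lower edge and $\ell<2$, so $\Theta\ge q^\eta$ for some $\eta>0$.

Choose a smooth nonincreasing function $\chi$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. Then $Y=\sum_i\chi(h_i)$ has mean at least $q^{-o(1)}\Theta$. By (8), (10) with $x=\mathbf 1$, and (18),

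$$\mathrm{var}(Y)\le C\lambda\sum_iE\chi'(h_i)^2\le C\lambda\sum_iP(h_i\le1)\le q^{o(1)}\Theta.$$

Thus $Y\to\infty$ in probability.

Changing sign $i$ multiplies the weight (2) by $e^{-2h_i}$. The conditional probability $\pi$ of the true matrix is therefore at most $e^2/Y$. For every $\delta>0$ and every $\widehat X$, we have $P(\widehat X=\pm X)\le2\delta+P(\pi>\delta)$, which proves (ii). ∎

## Appendix C: Estimated factors

**Proof of Corollary 1.** Write $A\lesssim B$ for $A\le q^{o(1)}B$. The hypotheses give $\lambda\lesssim1$ and $\alpha+\beta\lesssim q^{-\delta_0}$. Let $\widehat h=\widehat J\mathbf 1$. We prove that, with probability tending to one,

$$\|\widehat J-J\|+\|\widehat h-h\|_\infty\lesssim\sqrt{\alpha+\beta}.\tag{20}$$

This suffices. It preserves (19), which gives exact recovery. It also makes the density of the plug-in Gibbs measure relative to (2) at most $e^{o(q)}$. By Bayes' rule, (15) holds for $R(\sigma,\sigma')$ as well as $R(\sigma,\mathbf 1)$. Both overlaps therefore concentrate at $\pm m$ under the plug-in measure, and its normalized error tends to $1-2m^2+m^2$.

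Since $p>q$, changing the sign of $u_p$, or of both $u_1$ and $v_1$, preserves $X$. We may therefore work on $SO(p)\times SO(q)$, where (8) applies to all functions. Identity (6) remains valid there, with sign changes made in pairs.

*Step 1: regularity of the estimation error.* Let $\mathcal U$ be the set of $U$ for which every entry of $XX^{\mathsf T}/q-\Sigma$ is at most $\tau$ in modulus and $\max_{i\le q}\|\Sigma^{-1}u_i\|_\infty\le C\tau$. Define $\mathcal V$ in the same way. These sets are invariant under sign changes. Their unconditional probabilities tend to one, by the Hanson–Wright inequality for the first requirement and by (8) and sign symmetry for the second.

On $\mathcal U$, the estimate $\widehat\Sigma$ vanishes off the support of $\Sigma$ and differs from $\Sigma$ by at most $2\tau$ in each entry. Thus $\Delta=\widehat\Sigma^{-1}-\Sigma^{-1}$ satisfies

$$\|\Delta\|\lesssim q^{-1/2},\qquad\|\widehat\Sigma^{-1}u_i\|_\infty\lesssim q^{-1/2}.$$

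For two points $U,U'\in\mathcal U$, we have $\Delta-\Delta'=\widehat\Sigma^{-1}M\widehat\Sigma'^{-1}$ with $M=\widehat\Sigma'-\widehat\Sigma$. Soft thresholding is a contraction, so $\|M\|_F\le C\|U-U'\|_F$. Sparsity gives $\|Mx\|\le\sqrt k\,\|M\|_F\|x\|_\infty$. It follows that each of the first $q$ rows of $e=U^{\mathsf T}\Delta U$ has norm and Lipschitz constant $\lesssim q^{-1/2}$ on $\mathcal U$.

The same holds on $\mathcal V$ for $\tilde e=V^{\mathsf T}(\widehat\Psi^{-1}-\Psi^{-1})V$. With $\widehat b=b+\tilde e$,

$$\widehat J_{ij}-J_{ij}=-d_id_j(e_{ij}\widehat b_{ij}+a_{ij}\tilde e_{ij}),\qquad i\neq j.\tag{21}$$

*Step 2: entries and row sums.* A real Lipschitz function on $\mathcal U\times\mathcal V$ that is odd under a sign change has an odd extension to the whole group with the same constant. To construct one, take any Lipschitz extension with that constant and antisymmetrize it.

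The entry $\tilde e_{ij}$ is odd when the signs of $u_i,v_i,u_l,v_l$ are changed, for $l\neq i,j$. This change preserves $P$. By (8), $\max_{i\ne j}|\tilde e_{ij}|\lesssim1/q$, and hence $\max_{i\ne j}|\widehat b_{ij}|\lesssim\sqrt{\beta/q}$, with probability tending to one.

By Step 1, $\widehat h_i-h_i$ has Lipschitz constant $\lesssim\sqrt{q(\alpha+\beta)}$. It is odd when the signs of $u_i$ and $u_p$ are changed. Its odd extension $F$ therefore satisfies

$$E_0F=0,\qquad\Big|\frac d{dt}E_tF\Big|=|\mathrm{cov}_t(F,h_i)|\lesssim\sqrt{\alpha+\beta}.$$

Now (8) and a union bound control the second term of (20).

*Step 3: spectral norm.* Fix $V\in\mathcal V$ satisfying the entrywise bound of Step 2. Let $\widehat W$ have off-diagonal entries $d_id_j\widehat b_{ij}$ and zeros elsewhere. For a deterministic symmetric $\Delta$ with $\|\Delta\|\lesssim q^{-1/2}$, put $N(\Delta)=(U^{\mathsf T}\Delta U)\circ\widehat W$.

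For unit $x$, the function $x^{\mathsf T}N(\Delta)x$ has Lipschitz constant $\lesssim\sqrt\beta$ in $U$. The possible values of $\widehat\Sigma^{-1}-\Sigma^{-1}$ on $\mathcal U$ have a $q^{-2}$-net with log-cardinality $O(kp\log q)\lesssim q$. Also $\|N(\Delta)\|\le Cq\|\Delta\|$ for every $\Delta$. By (8) and a union bound, with probability tending to one,

$$\|N(\Delta)-E\{N(\Delta)\mid V\}\|\lesssim\sqrt\beta$$

simultaneously for all these values.

It remains to bound the mean. By (6) and (8), the matrix $E(U^{\mathsf T}\Delta U\mid V)$ is diagonal in an eigenbasis of $W$, and its eigenvalue differences are at most $C\|\Delta\|\sqrt\alpha/q$ times those of $W$. By (17), the off-diagonal part of each of its rows has norm at most $C\|\Delta\|\sqrt{\alpha\beta}$. The rows of $\widehat W$ have norm $\lesssim q\sqrt\beta$. Hence the absolute row sums of $E\{N(\Delta)\mid V\}$, and so its norm, are $\lesssim\sqrt{\lambda\beta}\lesssim\sqrt\beta$.

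This bounds the first matrix in (21). Exchanging the roles of $U$ and $V$, with $a$ in place of $\widehat b$, bounds the second by $q^{o(1)}\sqrt\alpha$. This proves (20). ∎

## References

Alberici, D., Camilli, F., Contucci, P. and Mingione, E. (2021). The multi-species mean-field spin-glass on the Nishimori line. *J. Stat. Phys.* **182**, 2.

Anderson, G. W., Guionnet, A. and Zeitouni, O. (2010). *An Introduction to Random Matrices*. Cambridge University Press.

Bandeira, A. S. (2018). Random Laplacian matrices and convex relaxations. *Found. Comput. Math.* **18**, 345–379.

Bapat, R. B. and Sunder, V. S. (1985). On majorization and Schur products. *Linear Algebra Appl.* **72**, 107–117.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* I, 317–366. North-Holland.

Deshpande, Y., Abbe, E. and Montanari, A. (2017). Asymptotic mutual information for the balanced binary stochastic block model. *Inf. Inference* **6**, 125–170.

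Efron, B. (2009). Are a set of microarrays independent of each other? *Ann. Appl. Statist.* **3**, 922–942.

El Alaoui, A. and Krzakala, F. (2018). Estimation in the spiked Wigner model: a short proof of the replica formula. *Proc. IEEE Int. Symp. Inform. Theory*.

Everett, M. G. and Borgatti, S. P. (2013). The dual-projection approach for two-mode networks. *Social Networks* **35**, 204–210.

Guionnet, A., Ko, J., Krzakala, F. and Zdeborová, L. (2022). Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918.

Kim, S. and Kirkland, S. (2022). Gram mates, sign changes in singular values, and isomorphism. *Linear Algebra Appl.* **644**, 108–148.

Kirkland, S. (2018). Two-mode networks exhibiting data loss. *J. Complex Netw.* **6**, 297–316.

Krzakala, F., Xu, J. and Zdeborová, L. (2016). Mutual information in rank-one matrix estimation. *Proc. IEEE Inform. Theory Workshop*.

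Lelarge, M. and Miolane, L. (2019). Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Related Fields* **173**, 859–929.

Leng, C. and Pan, G. (2018). Covariance estimation via sparse Kronecker structures. *Bernoulli* **24**, 3833–3863.

McCormack, A. and Hoff, P. (2023). Information geometry and asymptotics for Kronecker covariances. arXiv:2308.02260.

Meckes, E. (2009). On the approximate normality of eigenfunctions of the Laplacian. *Trans. Amer. Math. Soc.* **361**, 5377–5399.

Nourdin, I., Peccati, G. and Viens, F. (2014). Comparison inequalities on Wiener space. *Stochastic Process. Appl.* **124**, 1566–1581.

Szarek, S. J. (1991). Condition numbers of random matrices. *J. Complexity* **7**, 131–149.

Zhou, S. (2014). Gemini: graph estimation with matrix variate normal instances. *Ann. Statist.* **42**, 532–562.
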